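\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Diff}{\mathrm{Diff}_0(\mathbb{R}^d)}
\newcommand{\HV}{\mathcal{H}_V}
\newcommand{\Hbar}{\overline{\mathcal{H}}_V}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\diag}{\operatorname{diag}}

\title{Which Vocabularies Are Universal?\\ A First-Order Criterion for Mapping Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence model attaches a mapping to each \emph{word} and a composition of mappings to each \emph{sentence}. Cai designed a finite \emph{vocabulary} whose sentences approximate every orientation-preserving diffeomorphism of $\R^d$. We give a necessary and sufficient condition for an arbitrary vocabulary of such diffeomorphisms to do this in the smooth topology, for $d\ge2$. Its sentences must shrink and enlarge balls, they must approximately control the position of a single point and the Jacobian at that point, and they must not preserve a volume up to constant factors. No inverses, flows or affine words are assumed. The main step is a rigidity theorem: a semigroup that controls Jacobians cannot be discrete unless it preserves a projective structure. We deduce that matching finitely many test maps to one fixed $C^1$ accuracy implies approximation of all diffeomorphisms within a ball, to every accuracy and with all derivatives. In particular, sufficiently many random frozen network blocks are universal on a ball with high probability, when only their order is chosen.
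\end{abstract}

\section{Introduction}

A recurrent model reads a text by applying to its state one mapping for each token. After training, these mappings are fixed, and only their order can vary. Cai \cite{Cai} showed that this freedom can be enough for universal approximation: compositions of $O(d^2)$ specific flow maps approximate every orientation-preserving diffeomorphism of $\R^d$ on compact sets.

That vocabulary is carefully designed. Each word comes with its exact inverse, most words are affine, and the words lie on common flows at the incommensurable times $1$ and $\sqrt2$. These relations allow Kronecker's theorem to recover continuous parameters from discrete choices. A learned or random vocabulary has no reason to satisfy any of them. We therefore ask: \emph{which vocabularies are universal?}

For algebras of functions, the Stone--Weierstrass theorem reduces density to conditions on values at points. We prove a theorem of this kind for composition. Apart from a topological condition and one obstruction involving volume, density is decided by the values and Jacobians of sentences at \emph{one point at a time}. The hypothesis gives no information about the size of the neighborhood on which a sentence behaves well, and the sentences may form a countable set. Even so, the conclusion is approximation on whole compact sets, with all derivatives. Table~\ref{tab:compare} places the result next to its closest predecessors.

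\begin{table}[ht]
\centering\small
\caption{Universal approximation by composition in dimension $d\ge2$.}\label{tab:compare}
\begin{tabular}{llll}
\toprule
& \textbf{Building blocks} & \textbf{Statement} & \textbf{Topology}\\
\midrule
Cai \cite{Cai} & one designed finite set & construction & $C^0$\\
Cai and Tai \cite{CaiTai} & all affine flows and one more flow & equivalence & $C^0$\\
This paper & any set of smooth diffeomorphisms & equivalence & $C^1$ and $C^\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{enumerate}
\item We characterize the universal vocabularies of smooth diffeomorphisms, finite or infinite (Theorem~\ref{th:criterion}).
\item For arbitrary smooth words, we show that control of Jacobians forces an invariant projective structure, an invariant volume structure, or local universality (Theorem~\ref{th:local}). The key is that non-discreteness is a consequence of this control (Proposition~\ref{pr:synonyms}).
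\item We give a finite $C^1$ test for universality on a ball (Theorem~\ref{th:test}), and apply it to perturbed and random vocabularies (Corollaries~\ref{co:stable} and~\ref{co:random}).
\end{enumerate}

\subsection{Related works}

\textbf{Neural ODEs and control theory.}
Sufficient conditions for approximation and interpolation by controlled flows appear in \cite{LLS,CLT,AS,CLLS}, and \cite{JC} constructs two fields whose flows generate a dense group on compact homogeneous spaces. Interpolation of values does not in general imply approximation \cite{CLLS}. The closest criterion is that of Cai and Tai \cite{CaiTai}: all affine fields together with $\pm Y$ are universal exactly when $Y$ has nonconstant divergence and is not projective. We meet the same two obstructions, and our Lemma~\ref{le:affine} is a version for maps of their Lie-algebraic argument, whose roots go back to Cartan. These works start from continuous families of maps. Most of our proof is devoted to producing such a family.

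\textbf{Closures of pseudogroups.}
Nakai \cite{Nakai} and Loray and Rebelo \cite{LR} found flows in the closures of holomorphic pseudogroups by rescaling elements close to the identity. We borrow the idea of rescaling. Their arguments use inverses and commutators, which are unavailable here.

\textbf{Covering arguments and rigidity.}
Following an orbit by repeated use of a finite cover is the principle of blenders \cite{BD}. It has been applied to minimality \cite{HN}, to jets \cite{Berger}, and to keeping derivatives quasi-conformal with bounded distortion \cite{FNR}. Lemmas~\ref{le:distortion} and~\ref{le:track} and the cone argument in Appendix~\ref{app:test} belong to this circle of ideas. Our use of a contraction that is neutral in one direction of a jet space is inspired by the use of Weyl chamber walls in higher-rank rigidity \cite{KS}.

\subsection{Outline}
Section~\ref{sec:main} states the criterion and divides its proof into two parts, which are described in Sections~\ref{sec:one} and~\ref{sec:two}. Section~\ref{sec:test} presents the finite test, and Section~\ref{sec:end} discusses limitations. The appendices contain the full proofs.

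\section{Notations and main results}\label{sec:main}

\subsection{Preliminaries}

Throughout, $d\ge2$, all maps are $C^\infty$ unless stated otherwise, and $fg$ means $f\circ g$. We abbreviate ``orientation-preserving'' to OP. We write $\Diff$ for the OP diffeomorphisms, $G$ for the $d\times d$ matrices of positive determinant, and $B_r$ for the open ball of radius $r$ about $0$. We use Palais' theorem \cite{Palais} that an OP embedding of a closed ball extends to an element of $\Diff$.

A \emph{local map} goes from an open subset of $\R^d$ to $\R^d$, and compositions are taken wherever they are defined. We write $f_n\to f$ if each compact subset of the domain of $f$ eventually lies in the domain of $f_n$, and $f_n$ converges there uniformly with all derivatives. Composition respects this convergence. A \emph{closed system} is a set of local maps closed under compositions and limits, and hence under restrictions.

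Let $\Q$ be the space of symmetric bilinear maps $\R^d\times\R^d\to\R^d$, with the operator norm. For $M\in G$ put
\[
M^*Q=M^{-1}Q(M\cdot,M\cdot),\qquad \kappa(M)=\|M\|^2\|M^{-1}\|.
\]
Then $\|M^*Q\|\le\kappa(M)\|Q\|$, the function $\kappa$ is submultiplicative, and $\kappa(\lambda M)=\lambda\kappa(M)$ for $\lambda>0$. Where $Df(x)\in G$, the \emph{nonlinearity} of $f$ is $Nf(x)=Df(x)^{-1}D^2f(x)\in\Q$. The chain rule reads
\begin{equation}\label{eq:chain}
N(fg)(x)=Ng(x)+Dg(x)^*Nf(g(x)).
\end{equation}
We have $\Q=\Q_0\oplus\Q_1$, where
\[
\Q_0=\{Q:\operatorname{tr}Q(v,\cdot)=0\text{ for all }v\},\qquad
\Q_1=\{Q:Q(v,v)=\lambda(v)v\text{ with $\lambda$ linear}\}.
\]
These are inequivalent irreducible representations of $SL_d(\R)$ \cite{FH}. The projections $\pi_0,\pi_1$ commute with every $M^*$, and
\begin{equation}\label{eq:dim}
\dim\Q_0=\tfrac12d^2(d+1)-d\ \ge\ d+1 .
\end{equation}
It is classical that $\pi_0Nf\equiv0$ exactly when $f$ is locally projective (linear-fractional), and $\pi_1Nf\equiv0$ exactly when $\det Df$ is locally constant.

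\subsection{Notations}

We adopt the terminology of \cite{Cai}, but allow infinite vocabularies. A \emph{vocabulary} $V$ is a set of smooth maps $\R^d\to\R^d$, called \emph{words}. The set of \emph{sentences} is
\[
\HV=\{\phi_m\cdots\phi_1:\ \phi_1,\dots,\phi_m\in V,\ m\ge1\}.
\]
The local maps that are limits of sentences form a closed system $\Hbar$.

\begin{definition}[Universality]
Let $U_1,U_2$ be nonempty open sets. The vocabulary $V$ is \emph{universal from $U_1$ to $U_2$} if, for each $\Psi\in\Diff$, the restriction of $\Psi$ to $U_1\cap\Psi^{-1}(U_2)$ lies in $\Hbar$. We say \emph{universal on $U$} when $U_1=U_2=U$, and \emph{universal} when $U=\R^d$.
\end{definition}

A universal vocabulary approximates all OP diffeomorphisms uniformly on compact sets. As in \cite{Cai}, it then approximates all continuous maps in $L^p$ on compact domains for $p<\infty$, by \cite{BG}. From now on, $U$ is an open ball or $\R^d$.

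\begin{definition}[Steering]
$V$ \emph{steers on $U$} if, for every $x\in U$, the closure of each of the sets
\[
\{(g(x),Dg(x)):g\in\HV\},\qquad \{(y,Dg(y)):g\in\HV,\ g(y)=x\}
\]
contains $U\times G$. We call these two properties forward and backward steering.
\end{definition}

\begin{definition}[Invariant structures]
An invariant \emph{projective} ($i=0$) or \emph{volume} ($i=1$) structure on $U$ is an atlas of OP charts on $U$ with the following property. For any two charts $\theta,\theta'$ and any $g\in\HV\cup\{\mathrm{id}\}$, the map $f=\theta'g\theta^{-1}$ satisfies $\pi_iNf=0$ wherever $Df\in G$.
\end{definition}

Since $U$ is simply connected, these structures have global descriptions. Let $g$ be a sentence with $g(U)\subset U$ and $Dg\in G$ on $U$. For a volume structure, the forms $d\log\det D\theta$ glue to a form $d\log\mu$, where $\mu>0$ is smooth, and
\begin{equation}\label{eq:volume}
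\mu(g(x))\det Dg(x)/\mu(x)\quad\text{is independent of }x .
\end{equation}
For a projective structure, the developing map \cite[\S3.4]{Thurston} is a local diffeomorphism $\Delta$ from $U$ to the sphere $S^d$ of rays in $\R^{d+1}$, and
\begin{equation}\label{eq:develop}
\Delta g=A_g\Delta\quad\text{for some }A_g\in GL_{d+1}(\R).
\end{equation}

\subsection{Main theorem}

\begin{theorem}\label{th:criterion}
Let $d\ge2$ and $V\subset\Diff$. Then $V$ is universal if and only if the following conditions hold.
\begin{itemize}
\item[(C1)] For each compact set $\Omega$ and each open ball $B$, there are sentences $g,h$ with $g(\Omega)\subset B$ and $\Omega\subset h(B)$.
\item[(C2)] $V$ steers on $\R^d$.
\item[(C3)] No smooth function $\mu>0$ on $\R^d$ satisfies \eqref{eq:volume} for every $g\in V$.
\end{itemize}
These conditions are also equivalent to the density of $\HV$ in $\Diff$ for $C^1$ convergence on compact sets.
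\end{theorem}

Condition (C3) holds as soon as one sentence has two fixed points with different Jacobian determinants.

\begin{remark}
No condition can be dropped. The diffeomorphisms commuting with integer translations violate only (C1), the coordinatewise diffeomorphisms only (C2), and the affine ones only (C3). The theorem fails for $d=1$: increasing convex diffeomorphisms satisfy all three conditions, but their limits are convex.
\end{remark}

Theorem~\ref{th:criterion} follows from a local statement, in which the words need not be invertible.

\begin{theorem}\label{th:local}
Let $d\ge2$ and let $V$ steer on $U$. If $V$ has neither an invariant projective structure nor an invariant volume structure on $U$, then $V$ is universal from $U_1$ to $U_2$ for some open balls $U_1,U_2\subset U$.
\end{theorem}

\subsection{Sketch of the proof}

Steering provides a microscope. There are sentences that carry a ball of fixed size to any tiny scale and back, with bounded distortion. We use it in both parts of the proof.
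\begin{itemize}
\item[]\textbf{Part 1}: Find \emph{near-synonyms}, that is, different sentences that are arbitrarily close on a fixed ball. We construct at least of order $n^{d+1}$ sentences with bounded distortion at scale $1/n$. There are only $O(n^d)$ positions at that scale, so two of them nearly agree, and we magnify this pair.
\item[]\textbf{Part 2}: Turn near-synonyms into all diffeomorphisms. Exchanging a phrase for a near-synonym displaces the output slightly. Many such exchanges, magnified, give a continuous family of translations. A further magnification gives all affine maps, and nonlinear sentences supply the rest.
\end{itemize}

\section{Proof of the criterion Part 1}\label{sec:one}

In Sections~\ref{sec:one} and~\ref{sec:two} and their proofs, $V$ steers on $U$, and $K\subset U$ is a closed ball with center $p$ and interior $K^\circ$.

\subsection{Zooming in and out}

Besides dilations we need the anisotropic contractions
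\[
A_n=\diag(4^{-n},8^{-n},\dots,8^{-n},16^{-n}),\qquad \kappa(A_n)=1,
\]
whose middle entries are absent when $d=2$.

\begin{lemma}\label{le:zoom}
There are $r,c_0>0$ and two compact families of OP embeddings with the properties below. The family $\mathcal I$ consists of maps $\psi:a+B_r\to\R^d$ with a base point $a\in K$ and $\psi(a)=0$. The family $\mathcal O$ consists of maps $\chi:B_r\to\R^d$ with $\chi(0)\in K$. Let $y\in K$ and $0<\rho\le1$.
\begin{itemize}
\item[(a)] If $M=\rho I$, or $M=RA_n$ with $R\in SO(d)$ and $n\ge1$, then some sentence restricts to $y+M\psi$, where $\psi\in\mathcal I$ has its base point in $K^\circ$.
\item[(b)] For some sentence $E$, the map $E(y+\rho\,\cdot)$ restricts to some $\chi\in\mathcal O$ with $\chi(0)\in K^\circ$.
\item[(c)] If $P,M\in G$ and $\|M^{\pm1}\|\le2$, then some sentence $h$ satisfies
\[
h(y)\in K^\circ,\qquad \|Dh(y)PM^{-1}-I\|<\tfrac1{10},\qquad \|P^*Nh(y)\|\le c_0(1+\kappa(P)).
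\]
\end{itemize}
\end{lemma}

Given $x_n,y_n\in K$ and positive $\rho_n\to0$, define the rescaling
\[
[f]_n(z)=\rho_n^{-1}\big(f(x_n+\rho_nz)-y_n\big).
\]
Lemma~\ref{le:zoom} gives sentences $C_n,E_n$ with $C_n=x_n+\rho_n\psi_n$ and $E_n(y_n+\rho_n\cdot)=\chi_n$. Wherever the right side is defined,
\begin{equation}\label{eq:magnify}
E_nfC_n=\chi_n[f]_n\psi_n .
\end{equation}
Compactness of $\mathcal I$ and $\mathcal O$ now gives the following.

\begin{lemma}[Magnification]\label{le:magnify}
After passing to a subsequence, $\psi_n\to\psi\in\mathcal I$ and $\chi_n\to\chi\in\mathcal O$. Whenever $f_n\in\Hbar$ and $[f_n]_n\to f$ along this subsequence, we have $\chi f\psi\in\Hbar$.
\end{lemma}

\subsection{From first to second derivatives}

Steering says nothing about second derivatives. Nevertheless, it forces control of their component in $\Q_0$.

\begin{proposition}\label{pr:gain}
Suppose $V$ has no invariant projective structure on $U$. Let $x\in K$, let $M\in G$ satisfy $\|M^{\pm1}\|\le2$, and let $\ell\ne0$ be a linear functional on $\Q$ that vanishes on $\Q_1$. Then some sentence $g$ satisfies
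\[
g(x)\in K^\circ,\qquad \|Dg(x)M^{-1}-I\|<\tfrac1{10},\qquad \ell(Ng(x))>0 .
\]
\end{proposition}

It is easy to find a sentence that is very nonlinear on some tiny set. The difficulty is to reach this set without losing the effect, since an isotropic contraction by $\rho$ multiplies all later nonlinearity by $\rho$. The contractions $A_n$ avoid this loss. With $Q_*(v,w)=v_1w_1e_d\in\Q_0$, we have
\begin{equation}\label{eq:resonance}
(RA_n)^*Q\ \longrightarrow\ \langle Q(Re_1,Re_1),Re_d\rangle\,Q_*\qquad(R\in SO(d)).
\end{equation}
Indeed, $A_n^*$ multiplies the coefficient of $v_1w_1e_d$ by $1$, and every other coefficient by at most $2^{-n}$. Thus $A_n$ shrinks space to a point while transmitting one component of the nonlinearity in full.

\subsection{Application of the pigeonhole principle}

By Proposition~\ref{pr:gain} and compactness, $O(n)$ phrases from a finite list bring $\pi_0Ng(p)$ within bounded distance of any target of size $n$. Inequality \eqref{eq:dim} then gives more sentences than positions.

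\begin{proposition}[Near-synonyms]\label{pr:synonyms}
Suppose $V$ has no invariant projective structure on $U$. Then there are sentences $u_n,v_n$ and points $x_n\to a$ in $K$ such that $u_n$ and $v_n$ converge near $a$ to the same map $u$, with $Du(a)\in G$, and
\[
u_n(x_n)\in K,\qquad u_n(x_n)\ne v_n(x_n)\qquad\text{for all }n.
\]
\end{proposition}

\section{Proof of the criterion Part 2}\label{sec:two}

\subsection{Translations from near-synonyms}

The next statement plays the part that Kronecker's theorem plays in \cite{Cai}: it creates a continuous parameter.

\begin{proposition}\label{pr:translate}
Suppose $V$ has no invariant projective structure on $U$. Then there are $\psi\in\mathcal I$ and $\chi\in\mathcal O$ such that the local map $h_b(x)=\chi(\psi(x)+b)$ lies in $\Hbar$ for all small $b\in\R^d$.
\end{proposition}

\subsection{Affine maps and nonlinear maps}

\begin{lemma}\label{le:affine}
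Let $\mathcal T$ be a closed system containing all OP affine maps. Suppose that for each $i\in\{0,1\}$ there are $f\in\mathcal T$ and $z$ with $Df(z)\in G$ and $\pi_iNf(z)\ne0$. Then $\Diff\subset\mathcal T$.
\end{lemma}

\subsection{Finish the proof}

We apply Lemma~\ref{le:affine} to the system of all limits of rescaled sentences at one point. Proposition~\ref{pr:translate} and steering put the affine maps in this system, and the absence of invariant structures provides the nonlinear maps. Magnification then proves Theorem~\ref{th:local}. For Theorem~\ref{th:criterion}, condition (C1) makes the conclusion global. It also shows that an invariant projective structure would be affine, which (C3) forbids. The details are in Appendix~\ref{app:main}.

\section{A finite test for universality}\label{sec:test}

Steering involves all accuracies. The next theorem shows that one fixed accuracy is enough, with no bound on the higher derivatives of the words.

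\begin{theorem}\label{th:test}
For each $d\ge2$ there are $\varepsilon_d>0$ and a finite set $\mathcal P_d\subset\Diff$, all but one of whose elements are affine, with the following property. If each element of $\mathcal P_d$ is within $\varepsilon_d$ in $C^1(\overline B_9)$ of a sentence over $V$, then $V$ is universal on $B_1$.
\end{theorem}

It follows that every universal family contains a finite vocabulary for each ball, and that this vocabulary tolerates errors in its words.

\begin{corollary}\label{co:stable}
Let $V$ be universal and let $B$ be an open ball. There are $\phi_1,\dots,\phi_m\in V$, a compact set $\Omega$ and $\delta>0$ such that any smooth maps $\phi'_1,\dots,\phi'_m$ with $\|\phi_j'-\phi_j\|_{C^1(\Omega)}<\delta$ form a vocabulary that is universal on $B$.
\end{corollary}

\begin{corollary}\label{co:random}
Let $\sigma:\R\to\R$ be smooth and not affine, and let $B\subset\R^d$ be an open ball. Draw $n$ blocks $x\mapsto W_2\sigma(W_1x+b_1)+b_2$ of a fixed hidden width at least $d$, independently from a parameter distribution of full support. They are universal on $B$ with probability at least $1-Ce^{-cn}$, where $C,c>0$ do not depend on $n$.
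\end{corollary}

On this event, the same $n$ blocks serve all targets and all accuracies.

\section{Conclusion}\label{sec:end}

Universality of a smooth vocabulary is a first-order property in dimension at least two. It does not require exact inverses, common flows or arithmetic relations between the words.

Our results have three limitations. The words must be smooth, so ReLU words are not covered. The criterion characterizes $C^1$ and $C^\infty$ density, whereas for $C^0$ and $L^p$ approximation we prove only that it is sufficient. Finally, the proof uses compactness and gives no bounds on sentence length, or on how the constants in Section~\ref{sec:test} depend on $d$.

\begin{thebibliography}{99}\small
\bibitem{AS} A.~Agrachev and A.~Sarychev. Control on the manifolds of mappings with a view to the deep learning. \emph{J. Dyn. Control Syst.} 28, 2022.
\bibitem{Berger} P.~Berger. Generic family with robustly infinitely many sinks. \emph{Invent. Math.} 205, 2016.
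\bibitem{BD} C.~Bonatti and L.~J. D\'iaz. Persistent nonhyperbolic transitive diffeomorphisms. \emph{Ann. of Math.} 143, 1996.
\bibitem{BG} Y.~Brenier and W.~Gangbo. $L^p$ approximation of maps by diffeomorphisms. \emph{Calc. Var. PDE} 16, 2003.
\bibitem{Cai} Y.~Cai. Vocabulary for universal approximation: a linguistic perspective of mapping compositions. \emph{ICML}, 2024. arXiv:2305.12205.
\bibitem{CaiTai} Y.~Cai and X.-C. Tai. Universal approximation by neural flows with separation structure. arXiv:2612.39034, 2026.
\bibitem{CLLS} J.~Cheng, Q.~Li, T.~Lin and Z.~Shen. Interpolation, approximation, and controllability of deep neural networks. \emph{SIAM J. Control Optim.} 63, 2025.
\bibitem{CLT} C.~Cuchiero, M.~Larsson and J.~Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.} 2, 2020.
\bibitem{FNR} A.~Fakhari, M.~Nassiri and H.~Rajabzadeh. Stable local dynamics: expansion, quasi-conformality and ergodicity. Preprint, 2021.
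\bibitem{FH} W.~Fulton and J.~Harris. \emph{Representation Theory: A First Course}. Springer, 1991.
\bibitem{HN} A.~J. Homburg and M.~Nassiri. Robust minimality of iterated function systems with two generators. \emph{Ergodic Theory Dynam. Systems} 34, 2014.
\bibitem{JC} Y.~Jiang and X.~Chen. Algebraic vector fields on compact homogeneous spaces are 2-generated. arXiv:2611.22265, 2026.
\bibitem{KS} A.~Katok and R.~Spatzier. Invariant measures for higher-rank hyperbolic abelian actions. \emph{Ergodic Theory Dynam. Systems} 16, 1996.
\bibitem{LLS} Q.~Li, T.~Lin and Z.~Shen. Deep learning via dynamical systems: an approximation perspective. \emph{J. Eur. Math. Soc.} 25, 2023.
\bibitem{LR} F.~Loray and J.~Rebelo. Minimal, rigid foliations by curves on $\mathbb{CP}^n$. \emph{J. Eur. Math. Soc.} 5, 2003.
\bibitem{Nakai} I.~Nakai. Separatrices for nonsolvable dynamics on $\mathbb C,0$. \emph{Ann. Inst. Fourier} 44, 1994.
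\bibitem{Palais} R.~Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.} 11, 1960.
\bibitem{Thurston} W.~Thurston. \emph{Three-Dimensional Geometry and Topology}. Princeton University Press, 1997.
\end{thebibliography}

\appendix

\section{Additional lemmas}

\begin{lemma}[Bounded distortion]\label{le:distortion}
Let $F$ be a finite set of sentences and let $\Lambda\ge1$. Suppose $g_1,\dots,g_n\in F$, $x_0,\dots,x_n\in K$ and $P_0,\dots,P_n\in G$ satisfy
\begin{equation}\label{eq:orbit}
x_k=g_k(x_{k-1}),\qquad P_k=Dg_k(x_{k-1})P_{k-1}.
\end{equation}
Suppose also that $\|P_k\|\le\Lambda$, and that the numbers $\kappa_k=\|P_k^{-1}\|\|P_{k-1}\|^2$ have sum at most $\Lambda$. Then
\[
\Theta(z)=P_n^{-1}\big(g_n\cdots g_1(x_0+P_0z)-x_n\big)
\]
satisfies $\|D\Theta-I\|\le\frac12$ and $\|D^j\Theta\|\le b_j$ on $B_{r_0}$ for all $j$. Here $r_0>0$ and the $b_j$ depend only on $F,K,\Lambda$.
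\end{lemma}

\begin{proof}
The map $\theta_k(z)=P_k^{-1}(g_k(x_{k-1}+P_{k-1}z)-x_k)$ fixes $0$ with Jacobian $I$. On $B_1$ we have $\|D^j\theta_k\|\le a_j\kappa_k$ for $j\ge2$, with $a_j=a_j(F,K,\Lambda)$. Hence
\[
\|D\theta_k(z)-I\|\le a_2\kappa_k|z|,\qquad |\theta_k(z)|\le(1+a_2\kappa_k)|z|.
\]
If $r_1=r_0e^{a_2\Lambda}<1$, all the compositions $\Theta_k=\theta_k\cdots\theta_1$ therefore map $B_{r_0}$ into $B_{r_1}$. They satisfy $\|D\Theta_k-I\|\le e^{a_2\Lambda r_1}-1$, which is at most $\frac12$ for small $r_0$. For $j\ge2$, the chain rule and the bounds on lower derivatives give
\[
\|D^j\Theta_k\|\le(1+a_2\kappa_k)\|D^j\Theta_{k-1}\|+a_j'\kappa_k .
\]
Induction on $j$ bounds all derivatives of $\Theta=\Theta_n$.
\end{proof}

A \emph{path} is a sequence $M_0,\dots,M_n$ in $G$, $n\ge1$, with $\|(M_kM_{k-1}^{-1})^{\pm1}\|\le8$. Its \emph{cost} is $\sum_k\kappa(M_k)$. Since $G$ is connected, any two of its elements are joined by a path.

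\begin{lemma}[Tracking]\label{le:track}
There is a finite set $F$ of sentences such that every path has an orbit \eqref{eq:orbit} with $g_k\in F$ and $\|P_kM_k^{-1}-I\|<\frac1{10}$. One may prescribe either $x_0\in K$ and $P_0=M_0$, or $x_n\in K$ and $P_n=M_n$. All the other $x_k$ lie in $K^\circ$.
\end{lemma}

\begin{proof}
Let $x\in K$ and $M\in G$ with $\|M^{\pm1}\|\le10$. Steering gives sentences $g,g'$ and a point $y\in K^\circ$ with
\[
g(x)\in K^\circ,\quad\|Dg(x)M^{-1}-I\|<\tfrac1{10},\qquad g'(y)=x,\quad\|Dg'(y)^{-1}M-I\|<\tfrac1{10}.
\]
The same sentences serve all nearby pairs $(x,M)$, by continuity and the inverse function theorem. So finitely many serve all pairs. To go forwards, use $g$ with $(x,M)=(x_{k-1},M_kP_{k-1}^{-1})$. To go backwards, use $g'$ with $(x,M)=(x_k,P_kM_{k-1}^{-1})$.
\end{proof}

Along such an orbit,
\[
\kappa_k\le11\kappa(M_{k-1}),\qquad \|P_k\|\le\kappa(P_k)\le2\kappa(M_k),\qquad \|Dg_k(x_{k-1})^{-1}\|\le10 .
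\]
Thus Lemma~\ref{le:distortion} applies uniformly to paths of bounded cost, and the $Ng_k(x_{k-1})$ are uniformly bounded.

\begin{lemma}\label{le:structure}
Let $\psi\in\mathcal I$ and $i\in\{0,1\}$. If $V$ has no invariant structure of type $i$ on $U$, there are $y\in U$ and sentences $t_1,t_2$ such that $\psi t_1,\psi t_2$ are defined at $y$, have Jacobians in $G$ there, and satisfy
\[
\pi_iN(\psi t_1)(y)\ne\pi_iN(\psi t_2)(y).
\]
\end{lemma}

\begin{proof}
Consider all restrictions of maps $\psi t$, $t\in\HV$, that are OP embeddings of open subsets of $U$. They cover $U$ by forward steering. If $\theta'$ is one of them and $g$ is a sentence, then $\theta'g$ is locally another one wherever it is defined in $U$ and $Dg\in G$. If the conclusion fails, any two of these charts have the same $\pi_iN$ on their overlap. By \eqref{eq:chain}, they form an invariant structure of type $i$.
\end{proof}

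\section{Proofs of lemmas and propositions}

\subsection{Proof of Lemma~\ref{le:zoom}}

For $M=\rho I$, take the path $I,2^{-1}I,\dots,2^{-k}I,\rho I$, where $2^{-k-1}<\rho\le2^{-k}$. For $M=RA_n$, put $A=\diag(\frac12,\frac14,\dots,\frac14,\frac18)$ and take
\[
R,\ 2^{-1}R,\ \dots,\ 2^{-n}R,\ 2^{-n}RA,\ \dots,\ 2^{-n}RA^n=RA_n .
\]
Since $\kappa(A^j)=2^j$, both paths have cost at most $4$. Track them backwards from $(y,M)$. The resulting sentence equals $y+M\psi$, where $\psi(x)=\Theta(P_0^{-1}(x-x_0))$ and $P_0$ is within $\frac1{10}$ of a rotation.

For (b), reverse the first path and track it forwards from $(y,\rho I)$. If the orbit ends at $(x',P')$, then $\chi=x'+P'\Theta$ with $\|P'-I\|<\frac1{10}$. Put $r=r_0/2$, and let $\mathcal I,\mathcal O$ be the closures of the two families so obtained. By Lemma~\ref{le:distortion} and the Arzel\`a--Ascoli theorem, they are compact and consist of OP embeddings.

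For (c), fix a path from $P$ to $M$. Go from $P$ to $2^{-n}P$ by halving, follow the fixed path multiplied by $2^{-n}$, and go from $2^{-n}M$ to $M$ by doubling. For large $n$ the cost is at most $2\kappa(P)+1+2\kappa(M)\le2\kappa(P)+17$. Track this path forwards from $(y,P)$ to obtain $h$. By \eqref{eq:chain},
\[
P^*Nh(y)=\sum_kP_{k-1}^*Ng_k(x_{k-1}),
\]
and the norm of this sum is at most a constant times the cost.\qed

\subsection{Proof of Proposition~\ref{pr:gain}}

Normalize $\|\ell\|=1$.

(1) \emph{For every $T>0$, there are a sentence $t$ and $R\in SO(d)$ with}
\begin{equation}\label{eq:large}
t(p)\in K^\circ,\quad Dt(p)\in G,\quad \kappa(Dt(p))<1,\quad \langle Nt(p)(Re_1,Re_1),Re_d\rangle>T .
\end{equation}
Choose sentences $C_n=p+\rho_n\psi_n$ with $\rho_n\to0$ and $\psi_n\to\psi\in\mathcal I$. Take $y,t_1,t_2$ from Lemma~\ref{le:structure} with $i=0$. Choose a sentence $s$ with $(s(p),Ds(p))$ close to $(y,\lambda I)$. By \eqref{eq:chain}, the difference $\pi_0N(\psi t_1s)(p)-\pi_0N(\psi t_2s)(p)$ is close to $\lambda$ times a fixed nonzero tensor. Taking $\lambda$ large makes $\|\pi_0N(\psi t_js)(p)\|$ as large as we wish for one index $j$. As $n\to\infty$, the sentences $t=C_nt_js$ satisfy
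\[
t(p)\to p,\qquad \kappa(Dt(p))\to0,\qquad Nt(p)\to N(\psi t_js)(p).
\]
It remains to note that $Q\mapsto\max_{R\in SO(d)}\langle Q(Re_1,Re_1),Re_d\rangle$ is a seminorm with kernel $\Q_1$, and is therefore comparable to $\|\pi_0Q\|$. It is symmetric because $Re_1$ and $Re_d$ may be negated together. It vanishes exactly when $Q(v,v)$ is parallel to $v$ for every $v$, which means $Q\in\Q_1$.

(2) \emph{There is $c_1$, depending on $x$ and $\ell$ but not on $T$, with the following property. For each $\psi'\in\mathcal I$ there is a sentence $s$ such that $\theta=\psi's$ is defined at $x$, $D\theta(x)\in G$, and}
\begin{equation}\label{eq:entry}
\ell\big(D\theta(x)^*Q_*\big)>1,\qquad |\theta(x)|,\ \|D\theta(x)^{\pm1}\|,\ \|N\theta(x)\|\le c_1 .
\end{equation}
The $G$-orbit of $Q_*$ spans $\Q_0$ by irreducibility. It is invariant under positive scalars, and also under $-1$, since a rotation by $\pi$ in the $(e_1,e_d)$-plane negates $Q_*$. As $\ell|_{\Q_0}\neq0$, some $L\in G$ has $\ell(L^*Q_*)>1$. Forward steering puts $s(x)$ near the base point of $\psi'$ and $D\theta(x)$ near $L$. The same $s$ serves a neighborhood of $\psi'$ in $\mathcal I$, with uniform bounds. Compactness of $\mathcal I$ gives $c_1$.

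(3) Fix $T>c_1+c_0(1+c_1^3)$, and take $t,R$ as in \eqref{eq:large}. By Lemma~\ref{le:zoom}(a) and step (2), there are sentences $s_n$ that equal $p+RA_n\theta_n$ near $x$, where $\theta_n$ satisfies \eqref{eq:entry}. Then $s_n(x)\to p$, and
\[
N(ts_n)(x)=N\theta_n(x)+D\theta_n(x)^*(RA_n)^*Nt(s_n(x)).
\]
By \eqref{eq:resonance}, \eqref{eq:large} and \eqref{eq:entry}, we have $\ell(N(ts_n)(x))\ge T-c_1$ for large $n$. For large $n$ we also have $ts_n(x)\in K$, and $P=D(ts_n)(x)\in G$ satisfies
\[
\kappa(P)\le\kappa\big(Dt(s_n(x))\big)\,\kappa(A_n)\,\kappa(D\theta_n(x))\le c_1^3 .
\]
Take $h$ from Lemma~\ref{le:zoom}(c) for $(ts_n(x),P,M)$. Then $g=hts_n$ has the required position and Jacobian, and
\[
\ell(Ng(x))\ge T-c_1-c_0(1+c_1^3)>0 .
\]
This proves the proposition.\qed

\subsection{Proof of Proposition~\ref{pr:synonyms}}

(1) \emph{Many sentences.} Give $\Q_0$ an inner product, with norm $|\cdot|$. Let $\Sigma=K\times\{P:\|P-I\|\le\frac1{10}\}$. For $(x,P)\in\Sigma$ and a unit vector $Z\in\Q_0$, apply Proposition~\ref{pr:gain} with $M=P^{-1}$ and $\ell(Q)=\langle\pi_0P^*Q,Z\rangle$. Its conclusions are open conditions on $(x,P,Z)$. Hence there are a finite set $F'$ of sentences and $c>0$ such that, for each such triple, some $f\in F'$ satisfies
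\[
(f(x),Df(x)P)\in\Sigma,\qquad \langle\delta,Z\rangle\ge c,\qquad|\delta|\le c^{-1},\qquad\text{where }\delta=\pi_0P^*Nf(x).
\]

Let $Q\in\Q_0$ with $|Q|\le n$. Start from $g=\mathrm{id}$. As long as the residual $Y=Q-\pi_0Ng(p)$ has $|Y|\ge c^{-3}$, replace $g$ by $fg$, where $f$ is chosen for the triple $(g(p),Dg(p),Y/|Y|)$. By \eqref{eq:chain} the new residual is $Y-\delta$, and
\[
|Y-\delta|^2\le|Y|^2-2c|Y|+c^{-2}\le(|Y|-c/2)^2 .
\]
So the process stops after at most $2n/c$ steps. The resulting values $\pi_0Ng(p)$ are $c^{-3}$-dense in the ball of radius $n$ in $\Q_0$. By comparing volumes and using \eqref{eq:dim}, for large $n$ we obtain a set $S_n$ of at least $c'n^{d+1}$ such sentences with pairwise different $Ng(p)$.

(2) \emph{Two of them nearly agree.} Apply Lemma~\ref{le:distortion} to $g\in S_n$, with the set $F'$, $x_0=p$ and $P_0=I/n$. There are at most $2n/c$ steps, and each has $\kappa_k\le2/n$. Hence the maps
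\[
\theta_g(z)=n\big(g(p+z/n)-g(p)\big)
\]
lie in a precompact subset of $C^\infty(B_{r'},\R^d)$, where neither the subset nor $r'$ depends on $n$. Moreover $\|D\theta_g(0)-I\|\le\frac1{10}$.

Cover $K$ by $O(n^{d+1/2})$ cubes of side $n^{-1-1/(2d)}$. One cube contains $g(p)$ for at least $c''\sqrt n$ elements of $S_n$. Precompact sets are totally bounded, so among these we can choose $g_n\ne g_n'$ such that the distance between $\theta_{g_n}$ and $\theta_{g_n'}$, in a metric for the $C^\infty$ topology, tends to $0$. Also $n|g_n(p)-g'_n(p)|\to0$. Rescale with input center $p$, output center $g_n(p)$ and $\rho_n=1/n$. Along a subsequence, $[g_n]_n$ and $[g_n']_n$ converge on $B_{r'}$ to one map $\theta$, with $\theta(0)=0$ and $D\theta(0)\in G$.

(3) \emph{Magnification.} Put $u_n=E_ng_nC_n$ and $v_n=E_ng_n'C_n$. By \eqref{eq:magnify}, along a further subsequence both converge to $u=\chi\theta\psi$ near the base point $a$ of $\psi$, and $Du(a)\in G$. Let $a_n\in K^\circ$ be the base point of $\psi_n$, so that $u_n(a_n)=\chi_n(0)\in K^\circ$.

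The germs of $g_n$ and $g_n'$ at $p$ differ. The map $C_n$ is a local diffeomorphism at $a_n$, with $C_n(a_n)=p$. The map $E_n$ is injective on $g_n(p)+B_{r/n}$, which contains $g_n'(p)$ for large $n$. Therefore $u_n$ and $v_n$ differ at points $x_n$ arbitrarily close to $a_n$. Choose these points so that $x_n,u_n(x_n)\in K$ and $x_n\to a$.\qed

\subsection{Proof of Proposition~\ref{pr:translate}}

(1) \emph{One small displacement.} Take $u_n,v_n,x_n$ from Proposition~\ref{pr:synonyms}, and let $L=\lim Du_n(x_n)\in G$. The numbers $\delta_n=|v_n(x_n)-u_n(x_n)|$ are positive and tend to $0$. We may assume that $(v_n(x_n)-u_n(x_n))/\delta_n$ converges to a unit vector $e$.

Fix $t>0$, and rescale with centers $x_n$, $u_n(x_n)$ and $\rho_n=\delta_n/t$. Then $[u_n]_n(z)\to Lz$ and $[v_n]_n(z)\to Lz+te$. Lemma~\ref{le:magnify} gives $\psi_t\in\mathcal I$ and $\chi_t\in\mathcal O$ such that both maps
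\[
f_t^{\epsilon}(x)=\chi_t(L\psi_t(x)+\epsilon te),\qquad\epsilon\in\{0,1\},
\]
lie in $\Hbar$. Let $t\to0$ along a sequence for which $\psi_t\to\psi_0$ and $\chi_t\to\chi_0$. Near the base point $a_0$ of $\psi_0$, both maps converge to $f=\chi_0L\psi_0$, where $f(a_0)\in K$. Uniformly near $a_0$,
\begin{equation}\label{eq:switch}
f_t^1(x)=f_t^0(x)+tDf(x)Z(x)+o(t),\qquad Z(x)=(LD\psi_0(x))^{-1}e\ne0 .
\end{equation}

(2) \emph{Many small displacements.} Fix $k\ge2$. Let $w_1,\dots,w_m$ list $k$ copies of each vector $\pm e_j/k$. Since $d\ge2$, there are $M_i\in G$ with $M_iw_i=Z(a_0)$. We choose sentences $s_1,\dots,s_{m+1}$ in turn, and put
\[
\Phi_1=s_1,\qquad \Phi_{i+1}=s_{i+1}f\Phi_i,\qquad \Phi=\Phi_{m+1}.
\]
For $i\le m$, use forward steering to make $(\Phi_i(p),D\Phi_i(p))$ so close to $(a_0,M_i)$ that \eqref{eq:switch} holds near $\Phi_i(p)$, that $f\Phi_i(p)\in U$, and that
\[
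b_i=D\Phi_i(p)^{-1}Z(\Phi_i(p))\quad\text{satisfies}\quad|b_i-w_i|<\frac1{km}.
\]
Choose $s_{m+1}$ so that $\Phi(p)\in K^\circ$ and $L_k=D\Phi(p)$ is within $1/k$ of $I$. Every point of $[-1,1]^d$ is within $(d+1)/k$ of a subset sum of the $b_i$.

For $\epsilon\in\{0,1\}^m$, obtain $\Phi_t^\epsilon\in\Hbar$ from $\Phi$ by replacing the $i$-th copy of $f$ with $f_t^{\epsilon_i}$. With $m$ fixed and $t\to0$, we have $\Phi_t^\epsilon\to\Phi$ near $p$. By \eqref{eq:switch} and the chain rule,
\[
\Phi_t^\epsilon(p)=\Phi_t^0(p)+tL_k\sum_i\epsilon_ib_i+o(t).
\]
Rescale with centers $p$, $\Phi_t^0(p)$ and scale $t$. The rescaled maps $\Phi_t^\epsilon$ converge to $z\mapsto L_k(z+\sum_i\epsilon_ib_i)$. Lemma~\ref{le:magnify} gives one pair $(\psi^{(k)},\chi^{(k)})\in\mathcal I\times\mathcal O$ such that
\[
\chi^{(k)}\big(L_k(\psi^{(k)}+b)\big)\in\Hbar\quad\text{for every subset sum $b$ of the $b_i$.}
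\]

(3) Let $k\to\infty$ along a subsequence for which $\psi^{(k)}\to\psi$ and $\chi^{(k)}\to\chi$. Since $L_k\to I$ and the subset sums become dense in $[-1,1]^d$, we obtain $\chi(\psi+b)\in\Hbar$ for all $b$ in this cube.\qed

\subsection{Proof of Lemma~\ref{le:affine}}

Let $\mathfrak g$ be the set of smooth vector fields on $\R^d$ whose time-$t$ maps, on their maximal domains, lie in $\mathcal T$ for all $t\ge0$. Suppose $h_t\in\mathcal T$ and $(h_t-\mathrm{id})/t\to Y$ on $\R^d$ as $t\downarrow0$. Then $Y\in\mathfrak g$, because $(h_{t/n})^n$ converges to the time-$t$ map of $Y$. This is the convergence of consistent one-step methods, applied to the equation together with its variational equations of each order.

Products and commutators of flows now show that $\mathfrak g$ is a convex cone and that $\mathfrak l=\mathfrak g\cap(-\mathfrak g)$ is a Lie algebra. Both are closed, and both are invariant under OP affine changes of coordinates. The algebra $\mathfrak l$ contains the affine fields.

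(1) \emph{Quadratic fields.} Let $\mathcal C$ be the closed convex $G$-invariant cone of all $Q\in\Q$ such that $x\mapsto Q(x,x)$ lies in $\mathfrak g$. Let $f\in\mathcal T$ with $Df(z)\in G$. Composing $f$ with affine maps gives $h\in\mathcal T$ with $h(x)=x+\frac12Nf(z)(x,x)+O(|x|^3)$. Taking $h_t(x)=h(tx)/t$ shows that $Nf(z)\in\mathcal C$.

An $SO(d)$-invariant tensor $Q$ is zero. Indeed, rotation by $\pi$ in a plane containing $v$ and $Q(v,v)$ gives $Q(v,v)=-Q(v,v)$. Thus $\int_{SO(d)}R^*Q\,dR=0$ for every $Q$. A linear functional that is nonnegative on $\mathcal C$ must therefore vanish on $\mathcal C$, so $\mathcal C$ is a subspace. It is invariant and projects nontrivially to the inequivalent irreducible spaces $\Q_0$ and $\Q_1$. Hence $\mathcal C=\Q$.

(2) \emph{All fields.} For $j\ne1$ and $k\ge2$, we have
\[
[x_1^2\partial_1,x_1^k\partial_j]=kx_1^{k+1}\partial_j,\qquad
[x_1^k\partial_j,x_j\partial_1]+\tfrac k2[x_1^{k-1}\partial_j,x_j^2\partial_j]=x_1^k\partial_1 .
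\]
So $\mathfrak l$ contains $x_1^kw$ for all $k$ and all $w\in\R^d$. By rotation it contains all fields $\langle v,x\rangle^kw$. These span the polynomial fields, which are dense among smooth fields. Hence $\mathfrak l$ contains every smooth field.

(3) Each $\Psi\in\Diff$ is smoothly isotopic to the identity, through translations, the maps $(\Psi(tx)-\Psi(0))/t$, and a curve in $G$. Freezing the velocity field of this isotopy on short time intervals expresses $\Psi$ as a limit of products of flows. Hence $\Psi\in\mathcal T$.\qed

\section{Proof of the main theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{th:local}}

Take $h_b=\chi(\psi+b)$ from Proposition~\ref{pr:translate}, and let $q\in K$ be the base point of $\psi$. Apply Lemma~\ref{le:magnify} with $x_n=y_n=q$. This fixes a sequence $\rho_n\to0$, sentences $C_n,E_n$, and limits $\psi_*\in\mathcal I$, $\chi_*\in\mathcal O$. Let $\mathcal T$ be the set of all limits $\lim[f_n]_n$ along this whole sequence, with $f_n\in\Hbar$. It is closed under composition, and under limits by a diagonal argument. Moreover $\chi_*\mathcal T\psi_*\subset\Hbar$.

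(1) Let $M\in G$. Backward steering gives a sentence $s$ and a small $b$ such that $s\chi(b)=q$ and $D(s\chi)(b)D\psi(q)$ is as close to $M$ as we wish. For every $w\in\R^d$,
\[
[s\,h_{b+\rho_nw}]_n(z)\ \longrightarrow\ D(s\chi)(b)\big(D\psi(q)z+w\big).
\]
So $\mathcal T$ contains all OP affine maps.

(2) For each sentence $t$ we have $[C_ntE_n]_n\to\psi_*t\chi_*$, so this map lies in $\mathcal T$. Fix $i\in\{0,1\}$, and take $y,t_1,t_2$ from Lemma~\ref{le:structure} applied to $\psi_*$. Backward steering gives $s$ and $z$ with $s\chi_*(z)=y$ and $D(s\chi_*)(z)\in G$. By \eqref{eq:chain}, the two maps $\psi_*t_js\chi_*\in\mathcal T$ have different values of $\pi_iN$ at $z$. One of these values is nonzero.

(3) Lemma~\ref{le:affine} now gives $\Diff\subset\mathcal T$. Restrict $\psi_*$ and $\chi_*$ to the concentric closed balls of radius $r/2$, and extend them to $\hat\psi,\hat\chi\in\Diff$. Let $U_1\subset U$ be an open ball on which $\hat\psi=\psi_*$, and let $U_2\subset U\cap\chi_*(B_{r/2})$ be an open ball. For $\Psi\in\Diff$, the map $\chi_*(\hat\chi^{-1}\Psi\hat\psi^{-1})\psi_*$ lies in $\Hbar$ and equals $\Psi$ on $U_1\cap\Psi^{-1}(U_2)$.\qed

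\subsection{Proof of Theorem~\ref{th:criterion}}

(1) Universality implies $C^1$ density. Assume $C^1$ density. Approximating affine maps and using the inverse function theorem gives (C1) and (C2). Property \eqref{eq:volume} passes to compositions and to $C^1$ limits. For any $\mu$, it fails for a diffeomorphism with two fixed points of different Jacobian determinants. This gives (C3).

(2) Assume (C1)--(C3). By (C3) there is no invariant volume structure. Suppose there is an invariant projective structure, with developing map $\Delta$. Choose a ball that $\Delta$ embeds in an open hemisphere. By (C1), some sentence moves any two given points into this ball. So \eqref{eq:develop} shows that $\Delta$ is injective and that the open set $X=\Delta(\R^d)$ contains no antipodal pair. Since sentences are surjective, $A_gX=X$.

Take a closed round cap in $X$. By (C1), some $A_g$ maps the cap into its interior. By the Perron--Frobenius theorem for cones, $A_g$ has a simple, positive, strictly dominant eigenvalue whose eigenray lies inside the cap. The basin of this ray is an open hemisphere $X_0$, and $X_0\subset X$ because $A_gX=X$. The open set $X$ misses $-X_0$, and hence misses its closure. Thus $X=X_0$.

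Projective maps preserving a hemisphere are affine in its affine chart. So one diffeomorphism of $\R^d$ conjugates all sentences to affine maps. The absolute value of its Jacobian determinant is a function $\mu$ forbidden by (C3). Hence there is no invariant projective structure.

(3) Theorem~\ref{th:local} gives $U_1,U_2$. For $\Psi\in\Diff$ and a closed ball $\Omega$, choose sentences $g,h$ with $g(\Omega)\subset U_1$ and $\Psi(\Omega)\subset h(U_2)$. Then $h^{-1}\Psi g^{-1}$ is a limit of sentences near $g(\Omega)$. So $\Psi$ is a limit of sentences near $\Omega$, and $V$ is universal.\qed

\section{Proof of Theorem~\ref{th:test} and its corollaries}\label{app:test}

\subsection{Proof of Theorem~\ref{th:test}}

Let $U=B_1$. Fix an increasing diffeomorphism $\tau$ of $\R$ that maps $[-1,1]$ into $[-\frac12,\frac12]$ and fixes $-\frac14$ and $\frac14$, with derivatives $\frac12$ and $\frac14$ respectively. Let $\mathcal P_d$ consist of the map
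\[
T(x)=(\tau(x_1),x_2/2,\dots,x_d/2)
\]
and a finite $\varepsilon$-net, in $C^1(\overline B_9)$, of the affine maps $z\mapsto b+Mz$ with $|b|\le16$, $M\in G$ and $\|M^{\pm1}\|\le4$. Here $\varepsilon=\varepsilon_d$ is small, and the constants in $O(\varepsilon)$ depend only on $d$.

Choose one approximating sentence for each test map, and call these sentences \emph{phrases}. The phrase $t$ for $T$ embeds $U$ in $U$. It has two attracting fixed points in $U$, with Jacobians close to $\frac12I$ and $\diag(\frac14,\frac12,\dots,\frac12)$.

Call $z\mapsto b+Mz$ \emph{admissible} if $|b|\le4$, $M\in G$ and $\|M^{\pm1}\|\le4$. Such a map is $O(\varepsilon)$-close in $C^1(\overline U)$ to a phrase. It maps $\overline U$ into $\overline B_8$, and its inverse is $2\varepsilon$-close to a phrase on $\overline B_9$. So it is also $O(\varepsilon)$-close in $C^1(\overline U)$ to an inverse branch of a phrase.

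Restrict each phrase $g$ to $U\cap g^{-1}(U)$, and let $\mathcal G$ be the set of compositions of these OP embeddings. Steps (1)--(5) prove forward steering using $\mathcal G$. The same steps prove backward steering when applied to the inverses, with $t^{-1}:t(U)\to U$ in place of $t$.

(1) \emph{For $x\in U$ and $M\in G$, some $g\in\mathcal G$ has $Dg(x)=(I+O(\varepsilon))M$.} Choose $I=M_0,\dots,M_n=M$ with $\|(M_kM_{k-1}^{-1})^{\pm1}\|\le2$. At the current point $x_{k-1}$, with accumulated Jacobian $P_{k-1}$, use a phrase close to $z\mapsto M_kP_{k-1}^{-1}(z-x_{k-1})$. Then $x_k=O(\varepsilon)$ and $P_k=(I+O(\varepsilon))M_k$. Each step cancels the previous error, so the constants do not accumulate.

(2) \emph{For $y\in U$, there are $C_n\in\mathcal G$, defined on $U$ for large $n$, whose images shrink to $y$, and such that the maps $2^nDC_n$ are equi-Lipschitz with values in a compact subset of $G$ independent of $y$.}

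Put $y_0=y$ and $L_0=I$. Let $f_k$ be a phrase close to $z\mapsto y_{k-1}+2^{-k}L_{k-1}^{-1}z$. There is $y_k=O(\varepsilon)$ with $f_k(y_k)=y_{k-1}$, and
\[
L_k:=L_{k-1}Df_k(y_k)=2^{-k}(I+O(\varepsilon)).
\]
On $\overline U$ we have $Df_k=\frac12I+O(\varepsilon)$, and $f_k(\overline U)\subset U$ for $k\ge2$. Hence $C_n=f_1\cdots f_n$ embeds $\overline U$, its image shrinks to $y$, and $DC_n(y_n)=L_n$. Since $\kappa(Df_k)\le\frac34$, formula \eqref{eq:chain} gives $\|NC_n\|\le4\sup_k\sup_{\overline U}\|Nf_k\|$. This is bounded independently of $y$ and $n$, because there are finitely many phrases. Gronwall's inequality for $D^2C_n=DC_n\,NC_n$ along segments gives the claim. The compact set may depend on $V$.

(3) \emph{The limiting Jacobians form a groupoid.} For $x,y\in U$, let $H(y,x)$ be the set of $A\in G$ such that $(y,A)$ lies in the closure of $\{(g(x),Dg(x)):g\in\mathcal G\}$. These sets are closed, and $H(z,y)H(y,x)\subset H(z,x)$. Apply (1) with $2^nM$ and follow it by $C_n$. This gives a compact set $\mathcal K\subset G$ such that each $H(y,x)$ meets $\mathcal KM$ for every $M\in G$.

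The semigroup $H(x,x)$ is a group. Indeed, given $A\in H(x,x)$, put $P_0=I$ and choose $A_k'\in H(x,x)$ with $P_{k+1}=A_k'AP_k\in\mathcal K$. By compactness there are $l>k$ with $P_lP_k^{-1}$ arbitrarily close to $I$. These products lie in $H(x,x)A$, so $A^{-1}\in H(x,x)$.

For $A\in H(y,x)$ and $A'\in H(x,y)$, it follows that $A^{-1}=(A'A)^{-1}A'\in H(x,y)$. Thus $H(y,0)$ is a single coset of the closed group $H=H(0,0)$. The map $y\mapsto H(y,0)\in G/H$ has a closed graph and takes values in the compact image of $\mathcal K$, so it is continuous. Forward steering will follow from $H=G$.

(4) \emph{The Lie algebra $\mathfrak h$ of $H$ is an ideal of $\mathfrak{gl}_d$.} Fix decompositions of the representations $\bigwedge^k\mathfrak{gl}_d$ of $G$ into irreducible summands. Suppose $\mathfrak h$ is not an ideal, and let $k=\dim\mathfrak h$. Then the line $\bigwedge^k\mathfrak h$ projects onto an $H$-invariant line $\xi$ in some nontrivial summand $W$. The map $\zeta(y)=H(y,0)\xi$ from $U$ to the projective space $\mathbb P(W)$ is continuous, and
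\[
\zeta(g(x))=Dg(x)\zeta(x)\qquad(g\in\mathcal G).
\]

Fix a diagonal matrix $A$ with strictly decreasing entries in $[\frac14,\frac12]$. The highest weight line $w$ of $W$ is an attracting fixed point of $A$, and it attracts all lines outside a hyperplane. By irreducibility, the closure of $G\xi$ contains $w$, and hence contains $Gw$. Fix $w'\in Gw$ with $w'\neq w$. Fix also a closed neighborhood $\mathcal N$ of $w$ that omits $w'$ and is mapped into its interior by $A$. These choices depend only on $W$, for which there are finitely many possibilities. So for small $\varepsilon_d$, matrices $A+O(\varepsilon)$ map $\mathcal N$ into itself, and step (1) gives $x,y\in U$ with $\zeta(x)\in\mathcal N$ and $\zeta(y)\notin\mathcal N$.

Repeat the backward construction of (2) from $y$, now with phrases close to $z\mapsto y_{k-1}+Az$. These are contractions, and their compositions $g_n$ satisfy $g_n(x)\to y$ and $\zeta(g_n(x))\in\mathcal N$. This contradicts the continuity of $\zeta$.

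(5) \emph{$H=G$.} Take $C_n$ from (2) with $y=0$. Along a subsequence, $2^nDC_n$ converges to a continuous map $J:U\to G$. By the continuity in (3), for each $x\in U$ there are $R_n(x)\in H(C_n(x),0)$ with $R_n(x)\to I$. The products
\[
DC_n(0)^{-1}R_n(0)R_n(x)^{-1}DC_n(x)
\]
lie in $H(0,x)$, and therefore so does their limit $L(x)=J(0)^{-1}J(x)$.

The continuous map $x\mapsto L(t(x))Dt(x)L(x)^{-1}$ takes values in $H$. Its domain is connected, so these values lie in one coset of the identity component of $H$. At the two fixed points of $t$ they are conjugate to the Jacobians of $t$. These two values have different determinants, and their eigenvalues show that they are not proportional. Hence the ideal $\mathfrak h$ is contained neither in $\mathfrak{sl}_d$ nor in $\R I$. It must be $\mathfrak{gl}_d$, so $H=G$.

(6) \emph{Conclusion.} We have shown that $V$ steers on $U$. An invariant volume structure contradicts \eqref{eq:volume} at the two fixed points of $t$. For an invariant projective structure, \eqref{eq:develop} would send both points to attracting fixed rays of $A_t$. Both rays would belong to the unique dominant eigenvalue of $A_t$, so the two Jacobians would have the same eigenvalues. This is also false.

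Theorem~\ref{th:local} therefore gives $U_1,U_2\subset U$. By (2), a sentence $C$ restricts to an OP embedding $\overline U\to U_1$. By (2) for the inverses, there are an OP embedding $h:\overline U\to U_2$ and a sentence $E$ with $Eh=\mathrm{id}$. Extend the two embeddings to $\hat C,\hat h\in\Diff$. For $\Psi\in\Diff$ we have
\[
\Psi=E\,(\hat h\Psi\hat C^{-1})\,C\qquad\text{on }U\cap\Psi^{-1}(U).
\]
The middle factor is used only at points of $U_1$ that it maps into $U_2$. Hence $V$ is universal on $U$.\qed

\subsection{Proof of Corollary~\ref{co:stable}}

After an affine change of coordinates, $B=B_1$. Approximate each element of $\mathcal P_d$ to within $\varepsilon_d/2$ by a sentence. Only finitely many words occur. Composition is continuous for $C^1$ convergence on compact sets. So the same sentences, spelled with slightly perturbed words, have errors below $\varepsilon_d$, and Theorem~\ref{th:test} applies.\qed

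\subsection{Proof of Corollary~\ref{co:random}}

Let $V$ be the set of all blocks of the given width. There is $a\in\R$ with $\sigma'(a)\sigma''(a)\ne0$, since otherwise $(\sigma')^2$ would be constant and $\sigma$ affine. Put $f(x)_j=(\sigma(a+x_j)-\sigma(a))/\sigma'(a)$ for $1\le j\le d$. Each map $x\mapsto b+t^{-1}f(tMx)$ is a block, and it converges to $x\mapsto b+Mx$ as $t\to0$.

Moreover, $Nf(0)(v,v)$ is a nonzero multiple of $(v_1^2,\dots,v_d^2)$. This tensor lies in neither $\Q_0$ nor $\Q_1$. By Lemma~\ref{le:affine} applied to $\Hbar$, the vocabulary $V$ is universal. Corollary~\ref{co:stable} gives nonempty open parameter sets $O_1,\dots,O_m$ such that any sample meeting all of them is universal on $B$. Each has probability at least some $c>0$. The probability of missing one of them is therefore at most $m(1-c)^n\le me^{-cn}$.\qed

\end{document}
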